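# Asymptotically Optimal Per-Step Failure Probability for Pareto Monte Carlo Tree Search on Finite Trees

Claude

*Autonomous unpublished manuscript*

**Abstract.** A planner with competing objectives should rarely spend a simulation on a dominated choice. For Pareto Monte Carlo tree search, Chen and Liu stated a logarithmic bound on the number of such selections and a polynomial bound on their probability at step $t$. We strengthen both with new selection rules, for which $t$ times this probability converges to an explicit constant. At one node, with drifting rewards whose averages converge and obey Hoeffding's inequality, a child with Pareto gap $\Delta>0$ gets a constant arbitrarily close to $1/(2\Delta^2)$. Our main theorem treats a whole finite tree of known shape, with unknown stochastic transitions and bounded reward vectors drawn independently in each simulation. It allows ties and non-convex fronts, and its constant is the smallest possible for a consistent policy. We determine that constant both with and without the requirement that every Pareto optimal choice be visited regularly. The results are asymptotic, and the tree policy enumerates all plans.

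## I. INTRODUCTION

A monitoring robot may have to reduce the uncertainty of its map while also collecting samples from valuable regions. When the relative worth of these goals is unknown, a planner should offer the Pareto optimal actions. It should also be interruptible, since the time available for planning is seldom known in advance.

Pareto Monte Carlo tree search (Pareto MCTS) of Chen and Liu [1] was designed for this purpose. Its analysis concerns a node whose children return drifting rewards with $D$ coordinates. Let $I_t$ be the child selected at step $t$, let $T_k(n)$ count the selections of child $k$ in $n$ steps, and let $\mathcal P^*$ be the set of Pareto optimal children. Theorems 1 and 2 of [1] state that, for $k\notin\mathcal P^*$,

$$\mathbb E[T_k(n)]\le\frac{8\ln n+2\ln D}{(1-\xi)^2\delta^2}+N_0(\xi)+1+\frac{\pi^2}{3},\qquad \mathbb P(I_t\notin\mathcal P^*)\le Ct^{-\frac\rho2(\delta/36)^2}.\tag{1}$$

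Here $\delta$ is the smallest coordinate gap between a sub-optimal child and its most dominant optimal child. The number $N_0(\xi)$ is the sample size after which the drift is at most $\xi/2$ times the gap, and $\rho$ satisfies $T_k(n)\ge\rho\ln n$.

These bounds leave several things open. The first forces $\rho\le8/\delta^2$, so the exponent in the second is at most $1/324$. Both are vacuous when $\delta=0$. Both also define optimality through limits of average rewards, and in a tree these limits can point to the wrong child (Section V).

Our contributions are as follows.

- **One node.** Under the convergence and concentration hypotheses used in [1], a simple rule gives $t\,\mathbb P(I_t=k)\to(1+\xi)/(2\Delta_k^2)$ for each child with Pareto gap $\Delta_k>0$, where $\xi>0$ is a parameter. The exponent becomes $1$. Since $\Delta_k\ge\delta$, the coefficient of $\ln n$ falls by a factor of at least $16/(1+\xi)$.
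- **The whole tree.** On every finite stochastic tree of known shape with bounded rewards, a parameter-free policy gives $t\,\mathbb P(I_t\notin\mathcal P^*)\to C_{\rm all}$ and visits the truly Pareto optimal choices with equal limiting frequencies. No drift or separation assumption is needed. A variant that concentrates on one optimal choice has limit $C_{\rm one}\le C_{\rm all}$.
- **Optimality.** No consistent policy has a smaller asymptotic constant than $C_{\rm one}$. None that keeps visiting all optimal choices has a smaller one than $C_{\rm all}$.

These results concern new selection rules. We do not claim them for the Pareto UCB rule of [1].

## II. RELATED WORK

The analysis in [1] combines Pareto UCB [2] with the drifting-bandit argument for UCT [3], and it has recently been adapted to molecule generation [4]. Shah, Xie and Xu [5] pointed out that the exponential concentration needed by this argument does not propagate up a tree. They obtained polynomial guarantees for scalar rewards. Painter, Lacerda and Hawes [6] showed that one average vector per node cannot represent a Pareto front.

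For a single node with stationary rewards, Guan and Xu [7] bound Pareto regret in terms of the best separated objective. Xu [8] obtains logarithmically many dominated pulls together with balanced sampling, in a stronger sense of balance than ours, when the Pareto set is stable under perturbation. These bounds are finite-time and cumulative, and they do not identify the exact constant. Exact constants are known for the different task of identifying the Pareto set with fixed confidence [9].

Per-step bounds have been studied for scalar bandits. Decaying $\epsilon$-greedy achieves $O(1/t)$ given a lower bound on the gap [10]. Seldin and Lugosi [11] set exploration rates from estimated gaps, an idea that our first rule uses. Zhan, Han and Zhang [12] prove $O(1/t)$ for Tsallis-INF, with a constant of order $K^4\Delta^{-8}\log^4(2K)$ for $K$ arms.

Optimal cumulative constants for scalar rewards go back to Lai and Robbins [13] and Graves and Lai [14]. Our constant is a program of their type, and our lower bound uses their change of measure. The scheme of estimating, verifying and falling back comes from Lattimore and Szepesvári [15]; see also [16]. Boone [17] attains the optimal cumulative constant in scalar communicating MDPs and treats near-ties as ties, as we do. Holding on to one of several correct answers follows Degenne and Koolen [18]. Our addition is an exact constant that holds step by step, under Pareto dominance, on every instance of a stochastic tree.

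## III. PRELIMINARIES

### A. Pareto Optimality

Vector inequalities are coordinatewise, a scalar added to a vector is added to each coordinate, and $\|\cdot\|$ is the maximum norm. A vector $x$ *dominates* $y$, written $x\succ y$, if $x\ge y$ and $x\ne y$. We write $Qf$ for the integral of $f$ under $Q$. For a set $B$ of laws, $\mathrm{KL}(B,P)=\inf_{Q\in B}\mathrm{KL}(Q,P)$.

### B. Multi-Objective Planning on a Tree

The tree is finite and known, and all its leaves have depth $H$. A state at depth $h<H$ has between $1$ and $M$ actions. Each action $a$ belongs to one state and has its own finite set of possible successors. Taking $a$ produces a successor and a reward in $[0,b_h]^D$, drawn jointly from an unknown law $\nu_a$, independently of the past. The bounds $b_h\ge0$ are known and sum to $1$.

An *instance* is any such family $\nu=(\nu_a)$, and $\Lambda$ is the set of all instances. Deterministic motion primitives with one reward per simulation correspond to single successors and $b_{H-1}=1$.

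A *plan* $\pi\in\Pi$ consists of one action at the root and, recursively, one action at each non-leaf possible successor of a chosen action. Running it yields a *record* of the path and its rewards. Under instance $\lambda$, the record has law $P_\lambda^\pi$ on a compact space $\Omega$, and its total reward $R$ has mean $\mu_\lambda(\pi)\in[0,1]^D$. In the weak topology, $\Lambda$ is compact and $\lambda\mapsto P_\lambda^\pi$ is continuous.

At step $t$, a policy chooses a plan $\pi_t$ using earlier records and its own randomness. Node-by-node rules that use statistics from earlier simulations have this form.

**Definition 1 (Pareto Optimal Choices).** Fix a surjective labelling $\ell:\Pi\to\{1,\dots,K\}$ and put $I_t=\ell(\pi_t)$. The set $\mathcal P^*(\lambda)$ consists of the labels of the plans that no plan dominates under $\lambda$.

If $\ell(\pi)$ is the first action of $\pi$, then $I_t$ is the selected root child, as in [1]. If every plan has its own label, then $I_t\in\mathcal P^*$ implies a Pareto optimal choice at every node of the descent, since a dominated continuation could be replaced by a better one. Our theorems hold for every labelling.

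For the true instance, write $\mathcal P^*=\mathcal P^*(\nu)$. Let $\Pi^-$ be the set of plans with labels outside $\mathcal P^*$, and let $N(n)=\sum_{k\notin\mathcal P^*}T_k(n)$.

## IV. APPROACH

### A. Methodology Overview

*Epoch* $i$ consists of the steps with $e^i\le t<e^{i+1}$. Both policies explore at random times, with probabilities proportional to $1/t$. Otherwise they choose uniformly from a trusted set $E_i$.

When the evidence is insufficient, the exploration probability rises to $i^2/t$ for one epoch. This yields enough samples to make the next trusted set wrong with probability $o(1/t)$. It happens so rarely that it does not affect the leading constant.

### B. Selection Policies

The first policy runs at one node with $K$ children. It stores only the count $n_k$ and the average reward $\bar X_k$ of each child.

**Policy 1.** Fix $\xi>0$ and $i_0\ge1$ such that $Ki^2\le e^i$ for all $i\ge i_0$. Before epoch $i_0$, cycle through the children and call them all active. At the start of epoch $i\ge i_0$, compute

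$$r_k=\sqrt{\frac{i}{2n_k}},\qquad G_k=\max_l\min_d\,(\bar X_{l,d}-r_l-\bar X_{k,d}).$$

Child $k$ is *parked* if $G_k>r_k$ and *active* otherwise. Put

$$w_k=\min\Big\{i^2,\frac{1+\xi}{2G_k^2}\Big\}\ \text{ if $k$ is parked},\qquad w_k=i^2\ \text{ if $k$ is active}.$$

Let $E_i$ be the Pareto set, under the current averages, of the children that were active in epoch $i-1$. At step $t$ of the epoch, probe each child $k$ with probability $w_k/t$, these events being disjoint. With the remaining probability, choose uniformly from $E_i$.

A child with the largest first coordinate is always active, so $E_i$ is nonempty.

The tree policy needs three preparations.

*Ties.* Given estimates $x(\pi)$ and a tolerance $\tau$, say that $\pi'$ *beats* $\pi$ if $x(\pi')-x(\pi)\ge-2\tau$ and some coordinate of this difference exceeds $2\tau$. Let $\mathrm{Par}_\tau(x)$ be the set of labels of unbeaten plans, or all labels if every plan is beaten. Once $4\tau$ is below every nonzero coordinate difference between true means, in absolute value,

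$$\max_\pi\|x(\pi)-\mu_\nu(\pi)\|\le\tau\quad\Longrightarrow\quad\mathrm{Par}_\tau(x)=\mathcal P^*.\tag{2}$$

*Features.* For an action $a$ at depth $h$, define its *shortfall* $\varphi_a:\Omega\to[0,1]^D$. It equals $b_h$ minus the reward of $a$ if the record uses $a$, and $0$ otherwise. Fix a dense sequence $f_1,f_2,\dots$ of continuous functions $\Omega\to[0,1]$. Let $\mathcal F_m$ contain $f_1,\dots,f_m$ and all coordinates of $R$ and of the $\varphi_a$.

*Alternatives.* For a set $S$ of labels, let $\mathrm{Alt}_m(S)$ contain the instances $\lambda$ for which some $j\in S$ has the following property. Under $\lambda$, each plan labelled $j$ is dominated by a plan that is better by at least $1/m$ in some coordinate.

**Policy 2.** Put $L_m=(m!)^2$. *Stage* $m$ consists of the epochs $L_m\le i<L_{m+1}$. Exploratory runs have three types, *pilot*, *audit* and *rescue*, whose records are kept apart. At the start of stage $m$, do the following.

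1. *Estimate.* Let $z_m(\pi,f)$ be the average of $f$ over the pilot records of $\pi$, rounded down to a multiple of $m^{-3}$. Put $\hat{\mathcal P}_m=\mathrm{Par}_{m^{-2}}(z_m(\cdot,R))$ and define the *box*
$$B_m^\pi=\{\text{laws }Q\text{ on }\Omega:\ |Qf-z_m(\pi,f)|\le m^{-2}\ \text{ for all }f\in\mathcal F_m\}.$$

2. *Price.* For nonempty $S$, let $C_m(S)$ be the value of the following program, or $\infty$ if it is infeasible:
$$\min_{\eta\in[1/m,\,m^4]^\Pi}\ \sum_{\ell(\pi)\notin\hat{\mathcal P}_m}\eta_\pi\quad\text{s.t.}\quad\sum_\pi\eta_\pi\mathrm{KL}(B_m^\pi,P_\lambda^\pi)\ge1\ \ \forall\lambda\in\mathrm{Alt}_m(S).\tag{3}$$

3. *Choose a target.* In **cover mode**, put $S_m=\hat{\mathcal P}_m$. In **focus mode**, toss a coin with heads probability $1/m$. If it shows heads or $S_{m-1}\not\subseteq\hat{\mathcal P}_m$, put $S_m=\{j\}$, where $j\in\hat{\mathcal P}_m$ minimizes $C_m(\{j\})$. Otherwise put $S_m=S_{m-1}$.

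4. *Allocate.* Let $\eta^m$ solve (3) for $S_{m-1}\cup S_m$. If that program is infeasible, put $\eta^m\equiv1$ and call the stage *void*.

At the start of each epoch $i$ of stage $m$, put

$$q_\pi(i)=(L_m-L_{m-1})\eta^{m-1}_\pi+(i-L_m)\eta^m_\pi.$$

*Check $i$ passes* if stages $m-1$ and $m$ are not void and, for every $\pi$, the audit records of $\pi$ so far number at least $(1+1/m)q_\pi(i)$ and have empirical law in $B_{m-1}^\pi\cap B_m^\pi$.

At step $t$ of the epoch, exactly one run is made. Each plan $\pi$ is run

- as a pilot with probability $1/(mt)$;
- as an audit with probability $(1+2/m)\eta_\pi^m/t$;
- as a rescue with probability $i^2/t$, but only if check $i$ failed.

With the remaining probability, choose a label uniformly from $E_i$ and run any plan with that label.

If check $i$ passed, put $E_{i+1}=S_{m-1}$. Otherwise let $E_{i+1}$ be $\mathrm{Par}_{i^{-1/4}}$ of the average rescue rewards of epoch $i$.

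The procedure starts at a fixed stage $m_0\ge4$ from which the above probabilities always sum to at most $1$. Earlier steps are arbitrary and their records are discarded. Stage $m_0-1$ is void, its target and the first trusted set are $\{1\}$, and empty averages are $0$. Program (3) has a compact feasible set, and rounding leaves finitely many possible programs per stage, so minimizers can be fixed in advance.

### C. Algorithm Analysis

We begin with the setting of [1].

**Problem 1 (Node Selection).** The $s$-th selection of child $k$ returns $X_{k,s}\in[0,1]^D$. These sequences are independent of the policy's random draws. Write $\bar X_{k,s}$ for the average of the first $s$ rewards.

**Assumption 1 (Convergence and Concentration).** For every $k$, $\mathbb E[\bar X_{k,s}]\to\mu_k$. For all $k,s,d$ and $x>0$,
$$\mathbb P\big(|\bar X_{k,s,d}-\mathbb E\bar X_{k,s,d}|\ge x\big)\le2e^{-2sx^2}.$$

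The first part is Assumption 1 of [1]. The second is the inequality invoked in its Appendix A, and it holds for independent rewards. The *Pareto gap* of child $k$ is $\Delta_k=\max_j\min_d(\mu_{j,d}-\mu_{k,d})$. It is zero for optimal children and at least $\delta$ for the others.

**Theorem 1 (One Node).** *Apply Policy 1 to Problem 1 under Assumption 1. If $\Delta_k>0$, then*
$$\lim_{t\to\infty}t\,\mathbb P(I_t=k)=\frac{1+\xi}{2\Delta_k^2},$$
*and $\mathbb E[T_k(n)]\le c\ln n+O(1)$ for every $c$ above this limit. Each Pareto optimal child whose mean is shared by no other child belongs to $E_i$ with probability tending to $1$.*

*Proof.* See Appendix B.

The $O(1)$ term depends on the drift. No policy can make it linear in $N_0(\xi)$, as it appears in (1). To see this, let child 1 always pay $1/2$ and child 2 always pay $0$, and suppose $\mathbb E[T_2(n)]\le c\ln n$. Now let child 2 pay $1$ after its first $s=\lceil2c\ln n\rceil$ selections. By Markov's inequality, the change is unseen by step $n$ with probability at least $1/2$. The now sub-optimal child 1 then has $\mathbb E[T_1(n)]\ge(n-s)/2$, although $\delta=1/2$ and $N_0(\xi)=O(\ln n)$.

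We turn to the whole tree, where Assumption 1 is not used.

**Definition 2 (Certification Cost).** For nonempty $S\subseteq\mathcal P^*$, let
$$\mathrm{Alt}(S)=\{\lambda\in\Lambda:\ S\not\subseteq\mathcal P^*(\lambda),\ \ P_\lambda^\pi=P_\nu^\pi\text{ for all }\pi\notin\Pi^-\},$$
$$C(S)=\inf\Big\{\sum_{\pi\in\Pi^-}\eta_\pi:\ \eta\in(0,\infty)^{\Pi^-},\ \sum_{\pi\in\Pi^-}\eta_\pi\mathrm{KL}(P_\nu^\pi,P_\lambda^\pi)\ge1\ \ \forall\lambda\in\mathrm{Alt}(S)\Big\}.\tag{4}$$
Put $C_{\rm all}=C(\mathcal P^*)$ and $C_{\rm one}=\min_{j\in\mathcal P^*}C(\{j\})$.

The cost is nondecreasing in $S$, and it is zero if $\Pi^-$ is empty. The following bound involves neither the number of objectives nor the number of successors.

**Lemma 1 (Size of the Cost).** *Suppose $\Pi^-\ne\emptyset$.*

*(a) Let $g$ be the minimum of $\max_d(\mu_\nu(\pi)-\mu_\nu(\pi'))_d$ over undominated $\pi$ and $\pi'\in\Pi^-$. Then $g>0$ and $C_{\rm all}\le M^H/(2g^2)$.*

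*(b) Suppose $H=1$, each action has one successor, and the labels are the actions, with means $\mu_k$. Then $C(S)=\sum_{k\notin\mathcal P^*}c_k(S)$, where*
$$1/c_k(S)=\inf\{\mathrm{KL}(\nu_k,Q):\ Q\text{ a law on }[0,1]^D,\ \mathrm{mean}(Q)\succ\mu_j\text{ for some }j\in S\}.$$
*Moreover, $c_k(S)\le1/(2g_k^2)$, where $g_k=\min_{j\in S}\max_d(\mu_{j,d}-\mu_{k,d})$ is positive and at least $\Delta_k$.*

*Proof.* See Appendix C.

Let $\Gamma_m$ be the event that $|z_m(\pi,f)-P_\nu^\pi f|\le m^{-2}/2$ for all $\pi$ and all $f\in\mathcal F_m$. The next lemma is the step that lets us include instances with ties.

**Lemma 2 (Convergence of the Programs).** *Fix nonempty $S\subseteq\mathcal P^*$. Then $C_m(S)\to C(S)$ uniformly on $\Gamma_m$. If $\eta$ is a limit point of the corresponding minimizers restricted to $\Pi^-$, then $\eta+\kappa$ is feasible in (4) for every $\kappa>0$.*

*Proof.* See Appendix D.

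**Theorem 2 (Exact Failure Probability).** *For every tree as in Section III-B, every labelling and every $\nu\in\Lambda$, Policy 2 satisfies*
$$\lim_{t\to\infty}t\,\mathbb P(I_t\notin\mathcal P^*)=\lim_{n\to\infty}\frac{\mathbb E[N(n)]}{\ln n}=\begin{cases}C_{\rm all}&\text{in cover mode},\\ C_{\rm one}&\text{in focus mode}.\end{cases}$$
*The trusted set in use at step $t$ contains a sub-optimal label with probability $o(1/t)$.*

*In cover mode, $T_j(n)/n\to1/|\mathcal P^*|$ in probability for each $j\in\mathcal P^*$. In cover mode and the setting of Lemma 1(b), also $t\,\mathbb P(I_t=k)\to c_k(\mathcal P^*)$ for each $k\notin\mathcal P^*$.*

*Proof.* See Appendix E.

A search that is interrupted can therefore return any label in the trusted set.

Call a policy *consistent* if, on every instance in $\Lambda$, its expected number of sub-optimal selections is $o(n^\alpha)$ for all $\alpha>0$. Say that it *covers* $\nu$ if $\mathbb P_\nu(\min_{j\in\mathcal P^*}T_j(n)\ge n^{1-\kappa})\to1$ for all $\kappa>0$. By Theorem 2, Policy 2 is consistent, and in cover mode it covers every instance.

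**Theorem 3 (Optimality).** *On every $\nu\in\Lambda$, every consistent policy satisfies*
$$\limsup_{t\to\infty}t\,\mathbb P(I_t\notin\mathcal P^*)\ \ge\ \liminf_{n\to\infty}\frac{\mathbb E[N(n)]}{\ln n}\ \ge\ C_{\rm one}.$$
*If the policy covers $\nu$, the same holds with $C_{\rm all}$.*

*Proof.* See Appendix F.

## V. EXAMPLES

### A. Misleading Averages

The following example is in the spirit of [6]. Root child 1 leads to three leaves with means $(1,0)$, $(0,1)$ and $(0.8,0.8)$. Root child 2 leads to one leaf with mean $(0.7,0.7)$. Only child 1 begins an undominated plan. Yet if its three incomparable leaves are visited equally often, its average tends to $(0.6,0.6)$, and a theorem about limiting averages declares only child 2 optimal. Theorem 2 gives convergence to child 1.

### B. Ties

Take two children with means $(1/2,3/4)$ and $(1/2,1/4)$. Here $\delta=0$, so (1) says nothing. Lemma 1(b) and Theorem 2 give $\lim_t t\,\mathbb P(I_t=2)\le2$.

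### C. The Price of Covering

Take three children with means $(1/2,1/2)$, $(3/4,1/4)$ and $(1/2-\epsilon,1/2-\epsilon)$, where the third pays either $(0,0)$ or $(1,1)$. Lemma 1(b) gives $C_{\rm one}\le8$, while $C_{\rm all}\sim1/(2\epsilon^2)$ as $\epsilon\to0$. Visiting the whole Pareto set can thus cost an arbitrarily large factor.

## VI. CONCLUSION

On finite trees with bounded rewards, the logarithmic and polynomial bounds for Pareto MCTS can be replaced by one statement. A sub-optimal choice is made at step $t$ with probability $(C+o(1))/t$, and $C$ is optimal among consistent policies, with or without covering. We give no rate for the $o(1)$ term. Policy 1 is cheap to run, but Policy 2 enumerates plans and solves semi-infinite programs. An efficient policy with the same constant remains to be found.

## APPENDIX

Implicit constants may depend on the instance.

### A. Standard Tools

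**(T1)** $\sum_{e^i\le t<e^{i'}}1/t=i'-i+O(e^{-i})$.

**(T2)** Let $Y_t$ be indicators over a fixed finite range of steps, with conditional probabilities $p_t$ given the past. For $0<x<1$ and $u>0$,
$$\mathbb P\Big(\sum p_t\ge u,\ \sum Y_t\le(1-x)\sum p_t\Big)\le e^{-x^2u/2}.$$
Indeed, $\exp(-x\sum Y_t+(1-e^{-x})\sum p_t)$ has expectation at most $1$, and it is at least $e^{x^2u/2}$ on this event.

**(T3)** (Csiszár [19].) Let $B$ be a set of laws defined by finitely many closed linear inequalities on integrals of bounded functions. The empirical law of $n$ independent samples from $P$ lies in $B$ with probability at most $e^{-n\mathrm{KL}(B,P)}$.

**(T4)** For $f$ with values in $[0,1]$, Pinsker's inequality gives $\mathrm{KL}(Q,P)\ge2(Qf-Pf)^2$. On a Polish space, $\mathrm{KL}$ is jointly lower semicontinuous under weak convergence [20, Lemma 1.4.3].

### B. Proof of Theorem 1

Put $\Delta=\Delta_k$ and choose a Pareto optimal $j$ with $\mu_j\ge\mu_k+\Delta$. Fix $\zeta>0$ so small that

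$$(1-3\zeta)(1+\xi)\ge1+\xi/2,\qquad\frac{\Delta+2\zeta}{\sqrt{1+\xi/2}}<\Delta-4\zeta.\tag{5}$$

For large $s$, all drifts are at most $\zeta/2$. Assumption 1 and a union bound give

$$\mathbb P\big(\exists l,\ \exists s\ge u:\ \|\bar X_{l,s}-\mu_l\|>\zeta\big)=O(e^{-u\zeta^2/2}).\tag{6}$$

For large $i$, they also give

$$\mathbb P\Big(\exists l,s:\ \|\bar X_{l,s}-\mu_l\|>\sqrt{\tfrac{i}{2s}}+\zeta\Big)\le2KD\sum_{s>i/2}e^{-i-s\zeta^2/2}=O(e^{-(1+\zeta^2/4)i}).\tag{7}$$

Indices $s\le i/2$ do not contribute, because deviations are at most $1$.

*Step 1: the trusted set.* At the start of epoch $i$, write $l\rhd l'$ if $\bar X_l-r_l>\bar X_{l'}+r_{l'}$ in every coordinate. This is a strict partial order whose maximal elements are the active children. So some active $l$ satisfies $l=j$ or $l\rhd j$. Outside the event in (7),
$$\mu_l\ge\mu_j-2\zeta\ge\mu_k+\Delta-2\zeta.$$

By (T1) and (T2), every active child is probed at least $i^2/4$ times in epoch $i$, except with probability at most $Ke^{-i^2/16}$. If $k$ is parked, then $k\notin E_{i+1}$. If $k$ is active, then outside the event in (6) with $u=i^2/4$, the epoch ends with $\bar X_l-\bar X_k\ge\Delta-4\zeta>0$. Hence

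$$\mathbb P(k\in E_{i+1})=O(e^{-(1+\zeta^2/4)i}).\tag{8}$$

*Step 2: the probe rate.* Call an event *rare* if its probability is $O(e^{-\alpha i})$ for some $\alpha>0$. Let $i$ be large and put $i_1=\lceil\zeta i\rceil$.

All weights are at least $1/2$. By (T1) and (T2), outside a rare event every child has at least $\zeta i/8$ samples before epoch $i_1$. By (6), outside another rare event, all averages used from then on are within $\zeta$ of their limits. In epochs $i_1,\dots,i$ we then have, for every $l$,
$$G_l\le\Delta_l+2\zeta,\qquad w_l\ge\underline w_l:=\frac{1+\xi}{2(\Delta_l+2\zeta)^2}.$$

The probe probabilities of $l$ before epoch $i$ therefore sum to at least $(1-2\zeta)\underline w_l\,i$. By (T2), outside a further rare event, $n_l\ge(1-3\zeta)\underline w_l\,i$ at the start of epoch $i$. By (5), this gives $r_l\le(\Delta_l+2\zeta)/\sqrt{1+\xi/2}$.

Since $\Delta_j=0$, we have $r_j\le2\zeta$, and so $G_k\ge\Delta-4\zeta>r_k$. Thus, outside a rare event, $k$ is parked in epoch $i$ and

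$$\frac{1+\xi}{2(\Delta+2\zeta)^2}\le w_k\le\frac{1+\xi}{2(\Delta-4\zeta)^2}.\tag{9}$$

*Step 3: conclusion.* For $t$ in epoch $i$,
$$\mathbb E[w_k]\le t\,\mathbb P(I_t=k)\le\mathbb E[w_k]+t\,\mathbb P(k\in E_i).$$
Always $w_k\le i^2$. So, by (8), $t\,\mathbb P(I_t=k)$ lies between the two bounds in (9), up to $O(t^{-\alpha})$ for some $\alpha>0$. Letting $t\to\infty$ and then $\zeta\to0$ gives the limit. Dividing by $t$ and summing, with $\zeta$ small and fixed, gives $\mathbb E[T_k(n)]\le c\ln n+O(1)$.

Finally, an optimal child with an unshared mean exceeds each other child in some coordinate. It is active and empirically undominated whenever all averages are accurate enough. By the start of Step 2, which holds for any small $\zeta$, this is so in epochs $i-1$ and $i$ with probability tending to $1$. ∎

### C. Proof of Lemma 1

(a) If $\pi$ is undominated and $\mu_\nu(\pi')\ge\mu_\nu(\pi)$, the two means are equal. Then $\pi'$ is undominated too and lies outside $\Pi^-$. Hence $g>0$.

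Let $\lambda\in\mathrm{Alt}(\mathcal P^*)$. Some plan $\pi$ that is undominated under $\nu$ is dominated under $\lambda$ by a plan $\pi'$. Means outside $\Pi^-$ are unchanged, so $\pi'\in\Pi^-$ and $\mu_\lambda(\pi')\ge\mu_\nu(\pi)$. By (T4), $\mathrm{KL}(P_\nu^{\pi'},P_\lambda^{\pi'})\ge2g^2$.

Number the actions at each state. For each sequence in $\{1,\dots,M\}^H$, form the plan that takes the indicated action at each depth, or action 1 where that number is unavailable. Every action of the tree lies in one of these at most $M^H$ plans.

For any plan $\sigma$, the chain rule gives
$$\mathrm{KL}(P_\nu^\sigma,P_\lambda^\sigma)=\sum_{a\in\sigma:\,p_a>0}p_a\mathrm{KL}(\nu_a,\lambda_a).$$
Here $p_a$ is the probability under $\nu$ of using $a$, which is the same for all plans containing $a$. The divergences of the selected plans therefore sum to at least $2g^2$, and only those in $\Pi^-$ contribute. Weight $1/(2g^2)$ on these, with arbitrarily small weights on the rest of $\Pi^-$, is feasible in (4).

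(b) Here $\lambda\in\mathrm{Alt}(S)$ exactly when $\lambda$ agrees with $\nu$ on $\mathcal P^*$ and some $k\notin\mathcal P^*$ has a mean dominating $\mu_j$ for some $j\in S$. Changing only that child gives the strongest constraints. So the constraints of (4) reduce to $\eta_k\ge c_k(S)$.

The bound $c_k(S)\le1/(2g_k^2)$ follows from (T4), and $g_k\ge g>0$. If $l$ attains $\Delta_k$, each $j\in\mathcal P^*$ has a coordinate with $\mu_{j,d}\ge\mu_{l,d}\ge\mu_{k,d}+\Delta_k$. Thus $g_k\ge\Delta_k$. ∎

### D. Proof of Lemma 2

It suffices to treat an arbitrary deterministic sequence of estimates $z_m$ satisfying $\Gamma_m$. By (2), $\hat{\mathcal P}_m=\mathcal P^*$ for large $m$.

*Upper bound.* Let $\eta$ be feasible in (4) and let $\kappa>0$. We claim that the weights $(1+\kappa)\eta_\pi$ on $\Pi^-$ and $m^4$ elsewhere are feasible in (3) for large $m$. They eventually lie in $[1/m,m^4]$. If the claim fails, then for infinitely many $m$ there are $\lambda_m\in\mathrm{Alt}_m(S)$ and $Q_m^\pi\in B_m^\pi$ with

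$$(1+\kappa)\sum_{\pi\in\Pi^-}\eta_\pi\mathrm{KL}(Q_m^\pi,P_{\lambda_m}^\pi)+m^4\sum_{\pi\notin\Pi^-}\mathrm{KL}(Q_m^\pi,P_{\lambda_m}^\pi)<1.\tag{10}$$

Pass to a subsequence on which $\lambda_m\to\lambda$, and on which the label $j$ and the dominating plans in the definition of $\mathrm{Alt}_m(S)$ are constant. For $f\in\mathcal F_m$ we have $|Q_m^\pi f-P_\nu^\pi f|\le2m^{-2}$, so $Q_m^\pi\to P_\nu^\pi$ weakly. Lower semicontinuity gives

$$P_\lambda^\pi=P_\nu^\pi\ \ (\pi\notin\Pi^-),\qquad\sum_{\pi\in\Pi^-}\eta_\pi\mathrm{KL}(P_\nu^\pi,P_\lambda^\pi)\le\frac1{1+\kappa}.\tag{11}$$

Dominance may become equality in the limit, so $\lambda$ need not belong to $\mathrm{Alt}(S)$. We perturb it so that it does.

Let $\mathcal A^+$ be the set of actions that lie in some plan outside $\Pi^-$. Put $s_\lambda(a)=P_\lambda^\sigma\varphi_a$, which is the same for all plans $\sigma$ containing $a$. Each record uses one action per depth and $\sum_hb_h=1$, so
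$$\mu_\lambda(\sigma)=1-\sum_{a\in\sigma}s_\lambda(a).$$
The coordinates of $\varphi_a$ belong to $\mathcal F_m$. Hence (10) and Pinsker's inequality give
$$\|s_{\lambda_m}(a)-s_\nu(a)\|\le3m^{-2}\qquad(a\in\mathcal A^+).$$

Let $\pi$ have label $j$, and let $\pi'$ be its dominating plan. All actions of $\pi$ lie in $\mathcal A^+$. Define
$$x=1-\sum_{a\in\pi'\cap\mathcal A^+}s_\nu(a)-\mu_\nu(\pi),\qquad y(\lambda)=\sum_{a\in\pi'\setminus\mathcal A^+}s_\lambda(a)\ge0.$$
Then
$$\mu_{\lambda_m}(\pi')-\mu_{\lambda_m}(\pi)=x-y(\lambda_m)+O(m^{-2}).$$
The left side is nonnegative, so $x\ge y(\lambda)\ge0$. It also has a coordinate of size at least $1/m$. Since $y(\lambda_m)\ge0$, this forces $x\ne0$.

For $0<\theta<1$, obtain $\lambda^\theta$ from $\lambda$ as follows. At each action outside $\mathcal A^+$, keep the successor and, with probability $\theta$, overwrite every reward coordinate by $b_h$. Plans outside $\Pi^-$ keep their laws. Shortfalls in $\mathcal A^+$ are unchanged, and the others are multiplied by $1-\theta$. Therefore
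$$\mu_{\lambda^\theta}(\pi')-\mu_{\lambda^\theta}(\pi)=x-(1-\theta)y(\lambda)\ge\theta x\succ0.$$
This holds for every plan labelled $j$, so $\lambda^\theta\in\mathrm{Alt}(S)$.

For every plan $\sigma$ we have $P_{\lambda^\theta}^\sigma\ge(1-\theta)^HP_\lambda^\sigma$, and thus
$$\mathrm{KL}(P_\nu^\sigma,P_{\lambda^\theta}^\sigma)\le\mathrm{KL}(P_\nu^\sigma,P_\lambda^\sigma)-H\ln(1-\theta).$$
For small $\theta$, this and (11) contradict the feasibility of $\eta$. The claim follows, and $\limsup_mC_m(S)\le C(S)$.

*Lower bound.* By the upper bound and Lemma 1, the minimizers restricted to $\Pi^-$ are bounded. Let $\eta$ be a limit point. Any $\lambda\in\mathrm{Alt}(S)$ lies in $\mathrm{Alt}_m(S)$ for large $m$. Since $P_\nu^\pi\in B_m^\pi$,
$$\mathrm{KL}(B_m^\pi,P_\lambda^\pi)\le\mathrm{KL}(P_\nu^\pi,P_\lambda^\pi),$$
and the right side vanishes outside $\Pi^-$. Along the convergent subsequence, the minimizers are eventually at most $\eta+\kappa$ on $\Pi^-$. So $\eta+\kappa$ satisfies the constraint of $\lambda$ in (4). This proves the second assertion, and it gives $\liminf_mC_m(S)\ge C(S)$. ∎

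### E. Proof of Theorem 2

Realize the draw at step $t$ by a uniform variable $U_t\in[0,1]$, with the pilot intervals placed first and the audit intervals next. Read records from independent i.i.d. sequences, one for each plan and each kind of run. Let $\mathcal G$ be generated by all $U_t$, the coins and the pilot sequences. The boxes, targets, allocations and audit counts are $\mathcal G$-measurable. The audit sequences are independent of $\mathcal G$.

Throughout, epoch $i$ lies in stage $m$, and $m$ is large. Call a quantity *negligible* if it is $O(\exp(-L_m/m^c))$ for some constant $c$. Since $L_{m+1}=(m+1)^2L_m$, this notion is unchanged by shifting $m$ by a constant. A negligible quantity multiplied by any fixed power of $i$ or $m$ tends to zero.

*Step 1: the trusted set is safe.* Condition on $\mathcal G$. Suppose that $S_{m-1}\not\subseteq\mathcal P^*$ and that stages $m-1$ and $m$ are not void. For $m$ above a threshold depending only on $\nu$, we have $\nu\in\mathrm{Alt}_{m-1}(S_{m-1})$. So the true instance is among the constraints satisfied by both $\eta^{m-1}$ and $\eta^m$. By (T3) and independence across plans,

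$$\begin{aligned}\mathbb P(\text{check }i\text{ passes}\mid\mathcal G)&\le\exp\Big(-\big(1+\tfrac1m\big)\sum_\pi q_\pi(i)\,\mathrm{KL}(B_{m-1}^\pi\cap B_m^\pi,P_\nu^\pi)\Big)\\&\le\exp\big(-(1+\tfrac1m)(i-L_{m-1})\big)\le e^{-i-i/(2m)}.\end{aligned}$$

The last inequality uses $L_{m-1}\le i/m^2$ and $m\ge3$.

If check $i$ fails, each plan receives at least $i^2/4$ fresh rescue records, except with conditional probability at most $|\Pi|e^{-i^2/16}$. Hoeffding's inequality and (2) then give $E_{i+1}=\mathcal P^*$, except with probability at most $2D|\Pi|e^{-i^{3/2}/2}$. Since $i/m\to\infty$, the two cases give

$$\mathbb P(E_{i+1}\not\subseteq\mathcal P^*)=o(e^{-i}).\tag{12}$$

*Step 2: the check rarely fails.* By (T1) and (T2), each plan has at least $L_m/(4m)$ pilot records before stage $m$, except with negligible probability. These counts are independent of the pilot sequences, and rounding costs at most $m^{-2}/4$. Hoeffding's inequality at accuracy $m^{-2}/4$ shows that $\mathbb P(\Gamma_m^c)$ is negligible.

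Put $\Gamma=\Gamma_{m-2}\cap\Gamma_{m-1}\cap\Gamma_m$. In both modes $S_r\subseteq\hat{\mathcal P}_r$. So on $\Gamma$, (2) places $S_{m-2},S_{m-1},S_m$ inside $\mathcal P^*$. By Lemma 2, stages $m-1$ and $m$ are then not void.

By (T1), the audit probabilities of $\pi$ before epoch $i$ sum to at least $(1+2/m)q_\pi(i)-o(1)$. Also $q_\pi(i)\ge L_m/(2m)$. Applying (T2) with $x=1/(3m)$ shows that the audit count reaches $(1+1/m)q_\pi(i)$, except with negligible probability.

Given $\mathcal G$ and these counts, Hoeffding's inequality puts the audit averages of all $f\in\mathcal F_m$ within $m^{-2}/2$ of their means, again except with negligible probability. On $\Gamma$, the empirical laws then lie in both boxes. Hence check $i$ fails with negligible probability.

*Step 3: the audit cost.* Put $V_m=\sum_{\pi\in\Pi^-}\eta_\pi^m$. Always $V_m\le|\Pi|m^4$, so $\Gamma^c$ contributes $o(1)$ to $\mathbb E[V_m]$. On $\Gamma$, Lemma 2 gives, uniformly,
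$$V_m=C(S_{m-1}\cup S_m)+o(1)\le C_{\rm all}+o(1).$$

In cover mode, both targets equal $\mathcal P^*$ on $\Gamma$, so $\mathbb E[V_m]\to C_{\rm all}$.

In focus mode, let $J$ be the set of minimizers of $C(\{j\})$ over $\mathcal P^*$. For large $r$, on $\Gamma_r$, a newly chosen target lies in $J$ by Lemma 2, and a target in $J$ is replaced only on heads. With probability tending to $1$, the following three events all occur:

- $\Gamma_r$ holds for all $\sqrt m\le r\le m$;
- some coin with $\sqrt m\le r<m$ shows heads;
- coin $m$ shows tails.

Then $S_{m-1}=S_m=\{j\}$ with $j\in J$. Since $V_m$ is bounded on $\Gamma$, we obtain $\mathbb E[V_m]\to C_{\rm one}$.

*Step 4: conclusion.* For $t$ in epoch $i$, adding the four kinds of run gives
$$t\,\mathbb P(I_t\notin\mathcal P^*)=\frac{|\Pi^-|}{m}+\Big(1+\frac2m\Big)\mathbb E[V_m]+|\Pi^-|\,i^2\,\mathbb P(\text{check }i\text{ fails})+O\big(t\,\mathbb P(E_i\not\subseteq\mathcal P^*)\big).$$
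The first term tends to zero, and so do the last two, by Step 2 and (12). Step 3 gives the first limit, and summing over $t$ gives the second. Equation (12) is the assertion about the trusted set.

In cover mode, Step 2 shows that $\mathbb P(E_i=\mathcal P^*)\to1$, while the total exploration probability tends to zero. So for $j\in\mathcal P^*$, the conditional probability of $I_t=j$ given the past tends to $1/|\mathcal P^*|$ in $L^1$. The difference between $T_j(n)$ and the sum of these conditional probabilities is a martingale with variance at most $n$. The frequency claim follows.

In cover mode and the setting of Lemma 1(b), Lemma 2 shows that every limit point of the allocations on $\Gamma$ satisfies $\eta_k\ge c_k(\mathcal P^*)$ for $k\notin\mathcal P^*$. These coordinates sum to $\sum_kc_k(\mathcal P^*)$, so $\eta_k^m\to c_k(\mathcal P^*)$ uniformly on $\Gamma$. Applying the last display to the single label $k$ finishes the proof. ∎

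### F. Proof of Theorem 3

Fix nonempty $S\subseteq\mathcal P^*$ and $0<c<C(S)$. We show that, for some $\kappa>0$,

$$\mathbb P_\nu\Big(N(n)\le c\ln n,\ \min_{j\in S}T_j(n)\ge n^{1-\kappa}\Big)\to0.\tag{13}$$

Let $Z=\{\eta\in[0,\infty)^{\Pi^-}:\sum_\pi\eta_\pi\le c\}$. Each $\eta\in Z$ is infeasible in (4) even after a small increase in every coordinate. So some $\lambda\in\mathrm{Alt}(S)$ has all divergences finite and $\sum_\pi\eta_\pi\mathrm{KL}(P_\nu^\pi,P_\lambda^\pi)<1$. By compactness of $Z$, there are finitely many such instances and a $\kappa>0$ such that every $\eta\in Z$ satisfies

$$\sum_{\pi\in\Pi^-}\eta_\pi\mathrm{KL}(P_\nu^\pi,P_\lambda^\pi)\le1-3\kappa\tag{14}$$

for at least one of them.

Fix one of these $\lambda$, and let $n_\pi$ count the runs of $\pi$ in $n$ steps. Let $W_n$ be the part of the event in (13) on which $\eta_\pi=n_\pi/\ln n$ satisfies (14) for this $\lambda$.

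Let $\mathcal L_n$ be the log-likelihood ratio of the history under $\nu$ against $\lambda$. Only plans in $\Pi^-$ contribute to it. On $W_n$, each contributes an initial segment, of length at most $c\ln n$, of an integrable i.i.d. sequence with mean $\mathrm{KL}(P_\nu^\pi,P_\lambda^\pi)$. By the strong law, the largest centred partial sum up to that length is $o(\ln n)$ almost surely. Hence
$$\mathbb P_\nu\big(W_n,\ \mathcal L_n>(1-2\kappa)\ln n\big)\to0.$$

Choose $j\in S\setminus\mathcal P^*(\lambda)$. A change of measure, Markov's inequality and consistency give
$$\mathbb P_\nu\big(W_n,\ \mathcal L_n\le(1-2\kappa)\ln n\big)\le n^{1-2\kappa}\,\mathbb P_\lambda\big(T_j(n)\ge n^{1-\kappa}\big)\le n^{-\kappa}\,\mathbb E_\lambda[T_j(n)]\to0.$$
Summing over the finitely many $\lambda$ proves (13).

Now let $0<c<C_{\rm one}$. If $N(n)\le c\ln n$, some $j\in\mathcal P^*$ has $T_j(n)\ge(n-c\ln n)/K$. Applying (13) to each singleton gives $\mathbb P_\nu(N(n)\le c\ln n)\to0$. If the policy covers $\nu$, then (13) with $S=\mathcal P^*$ gives the same conclusion for $0<c<C_{\rm all}$.

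In either case $\liminf_n\mathbb E[N(n)]/\ln n\ge c$, and we let $c$ increase to the constant. If the constant is zero, there is nothing to prove. The first inequality of the theorem follows from $\mathbb E[N(n)]=\sum_{t\le n}\mathbb P(I_t\notin\mathcal P^*)$. ∎
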